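# The Exact Sample Complexity of Best-Arm Identification for Causal Mediation with Many Mediator Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many experiments are needed to find the treatment with the largest expected natural direct potential outcome (NDPO) when the mediator has a large number $M$ of levels. Let $\delta$ be the permitted error probability and $L=\log(1/\delta)$. We consider instances whose cell probabilities are of order $1/M$ and have a nondegenerate limiting profile. As $M\to\infty$ and $\delta\to0$ at any relative rate, the optimal expected stopping time is $(1+o(1))M\,\mathcal T(L/M)$, where $\mathcal T$ is defined through a convex program. One algorithm attains this value without knowing the instance. The classical characteristic time is recovered when $L\gg M$. When $L\ll M$, the answer is $(T_kM^{k-1}L)^{1/k}$, where $k$ is the least degree of a polynomial certifying the best arm and $T_k$ is an explicit constant. At fixed confidence the cost is $\Theta(M^{1-1/k})$, and every integer $k\ge1$ occurs. The results also cover natural indirect effects.

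## 1 Introduction

A treatment $X$ can affect an outcome $Y$ directly or by changing a mediator $Z$, and causal mediation analysis separates the two routes [Robins and Greenland, 1992; Pearl, 2001]. When the route through $Z$ should earn no credit, treatment $x$ can be scored by its expected NDPO, $\mathbb E[Y_{x,Z_{x_0}}]$. Here the mediator behaves as it would under a baseline $x_0$.

Shrivastava et al. [2026] posed the fixed-confidence best-arm identification (BAI) problem for this score. Following Garivier and Kaufmann [2016], they proved a lower bound asymptotic to $T^\star(P)L$. Their algorithm TaS-NDPO matches it almost surely, given an exact solver for a nonconvex problem. Abouei et al. [2026] obtained parallel results when the arm affects the outcome only through the mediator. Both optimality results fix $M$ and let $\delta\to0$. However, twenty binary indicators already give a million mediator levels, whereas $\delta=0.05$ gives $L\approx3$.

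We first prove a lower bound that applies to every relative size of $M$ and $L$. We then construct an algorithm that attains it. Under the assumptions stated below, the optimal expected stopping time is, up to a factor $1+o(1)$,

$$
\begin{cases}
(T_k\,M^{k-1}L)^{1/k}, & 1\ll L\ll M,\\
M\,\mathcal T(\kappa), & L/M\to\kappa\in(0,\infty),\\
T^\star(P)\,L, & L\gg M.
\end{cases}
$$

The integer $k$ depends on the instance and is always finite. In the first regime, the best arm can therefore be certified before most mediator levels have been observed even once. If $k\ge2$, the classical lower bound is too small in that regime by a factor of order $(M/L)^{1-1/k}$.

The closest statistical results concern treatment effects with many discrete covariates. Zeng et al. [2024] and Tan and Syrgkanis [2026] show that uniformly consistent estimation from $n$ samples is possible exactly when $M=o(n\log n)$. Those results are worst-case rates, while ours give the exponent and the constant for each instance. Simchowitz et al. [2017] showed that small-$\delta$ asymptotics can mislead in ordinary bandits, using averages over permutations of the arms.

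Our methods draw on distribution testing. Lower bounds of order $M^{1-1/k}$ from matching moments go back to Raskhodnikova et al. [2009] and Valiant [2011]. Their duality with polynomial approximation is central to Wu and Yang [2016]. Exact error exponents for testing a known distribution with a prescribed sampling budget were found by Huang and Meyn [2013] in the sparse regime and by Dang et al. [2023] in the proportional regime. The latter optimize sums of functions of Poisson counts, as we do. Blanc et al. [2025] use relabelings as an instance-wise benchmark for uniformity testing. In our problem, every hypothesis is composite, and the exponent, allocation and stopping time must all be learned.

Finally, we compute the exponent in explicit NDPO examples. All proofs are in Appendix A.

## 2 Notation and Background

**Causal mediation analysis.** There are $K\ge2$ arms, forming a set $\mathcal X$ that contains the baseline $x_0$. The mediator has $M$ levels, and the outcome lies in a finite set $\mathcal Y$. Both $K$ and $\mathcal Y$ are fixed. A pull of arm $a$ returns an independent pair $(Z,Y)$ with law $P_a=\mathbb P(Z,Y\mid do(X=a))$.

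Suppose that $Y$ is binary and $Y_{x,z}$ is independent of $Z_{x'}$ for all $x,x',z$. Then the expected NDPO equals $\sum_zP_x(1\mid z)P_{x_0}(z)$ [Shrivastava et al., 2026, Theorem 1].

**Vectors.** Put $d=K|\mathcal Y|$. A vector $\lambda\in\mathbb R_+^d$ has coordinates $\lambda_{a,y}$ and blocks $\lambda_a$. The symbol $|\cdot|$ denotes the sum of the coordinates of a nonnegative vector. For $\alpha,n\in\mathbb N^d$, we use the multi-index notation $\lambda^\alpha$, $\alpha!$, $\binom n\alpha$ and the falling factorial $(n)_\alpha$. The moments of a law $H$ are $m_\alpha(H)=\int\lambda^\alpha dH$.

A vector $t\in(0,\infty)^K$ acts blockwise, so $t\cdot\lambda=\sum_at_a|\lambda_a|$ and $t^\alpha=\prod_at_a^{|\alpha_a|}$. Let $\Sigma=\{w\in(0,\infty)^K:|w|=1\}$ and $\psi(a,b)=a\log(a/b)-a+b$.

**Profiles.** The *intensity* of level $z$ is $\lambda(z)=(MP_a(z,y))_{a,y}$. The *profile* $G_P$ is the empirical distribution of the $M$ intensities. A law $H$ is *normalized* if $\int|\lambda_a|\,dH=1$ for all $a$. Every profile is normalized.

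We use model classes and objectives of the form

$$
\mathcal P_M=\{P:\lambda(z)\in\mathcal C\text{ for all }z\},\qquad \theta_P(x)=\int\phi_x\,dG_P .
$$

**Assumption 1 (Model).** The set $\mathcal C\subseteq(0,\infty)^d$ is an open cone. Each $\phi_x$ is continuous and homogeneous of degree one on $\mathcal C$, with $0\le\phi_x(\lambda)\le|\lambda|$. For all $a\ne x$, some finitely supported normalized law $H$ on $\mathcal C$ has $\int(\phi_a-\phi_x)\,dH<0$.

The main example is the NDPO:

$$
\phi_x(\lambda)=|\lambda_{x_0}|\frac{\lambda_{x,1}}{|\lambda_x|},\qquad
\mathcal C_\Gamma=\{\lambda>0:\ |\lambda_{x_0}|<\Gamma|\lambda_a|\text{ for all }a\}.
\tag{1}
$$

Here $\Gamma\in(1,\infty]$ is a known overlap bound, and $\Gamma=\infty$ admits every model with positive cell probabilities. Exchanging $x$ and $x_0$ in $\phi_x$ gives the indirect objective $\mathbb E[Y_{x_0,Z_x}]$, which also satisfies Assumption 1.

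**Best-arm identification.** An algorithm knows $M$ and $\delta$, and it may randomize. It stops after $\tau$ pulls and returns an arm. It is *$\delta$-correct* if, under every model in $\mathcal P_M$, it returns a nonoptimal arm with probability at most $\delta$.

If $P$ has a unique best arm, every such algorithm satisfies

$$
\mathbb E_P\tau\ge T^\star(P)\log\frac1{2.4\delta},\qquad
\frac1{T^\star(P)}=\sup_{w\ge0,\,|w|=1}\ \inf_Q\sum_aw_a\mathrm{KL}(P_a\|Q_a).
\tag{2}
$$

The infimum is over the models $Q\in\mathcal P_M$ in which that arm is not optimal [Garivier and Kaufmann, 2016; Shrivastava et al., 2026, Theorem 2].

## 3 Research Objective

We study instances $P_M\in\mathcal P_M$ with error probabilities $\delta=\delta_M\le1/4$, as $M\to\infty$.

**Assumption 2 (Limiting profile).** The profiles $G_M$ of $P_M$ are supported in a common compact subset of $\mathcal C$ and converge weakly to $G$. The function $x\mapsto\int\phi_x\,dG$ has a unique maximizer $x^\star$.

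This assumption describes where cost is measured. Correctness is still required on all of $\mathcal P_M$. Every normalized law with compact support in $\mathcal C$ is a limit of profiles, as one sees by sampling intensities from it and normalizing.

Mediator labels are arbitrary. We write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for probability and expectation under $P_M$ after a uniformly random permutation of these labels. For an algorithm that treats labels symmetrically, $\bar{\mathbb E}\tau=\mathbb E_{P_M}\tau$.

**Definition 1 (Optimal cost).** $\mathrm{OPT}_M$ is the infimum of $\bar{\mathbb E}\tau$ over all $\delta$-correct algorithms.

This infimum includes algorithms tailored to $G_M$. Our objective is to compute it and to attain it without knowledge of the profile.

## 4 Bridging Causal Mediation and the Moment Problem

A *collision of order $j$* is a set of $j$ observations sharing a mediator level. Such collisions reveal the moments of $G$ of degree $j$. For $j\ge2$, they begin to appear after about $M^{1-1/j}$ pulls. We therefore ask how many moments are needed to determine the best arm.

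For a competitor $x\ne x^\star$ and $j\ge1$, put $\Delta_x=\phi_{x^\star}-\phi_x$ and

$$
\gamma_{j,x}=\sup\Big\{\int p\,dG:\ p\text{ is a polynomial},\ \deg p\le j,\ p\le\Delta_x\text{ on }\mathcal C\Big\}.
$$

A polynomial $p\le\Delta_x$ with $\int p\,dG>0$ is called a *certificate*.

**Definition 2 (Collision order).** The collision order $k$ of $G$ is the least $j\ge1$ such that $\gamma_{j,x}>0$ for every competitor $x$.

In the regime $L=o(M)$, matching bounds will use one more condition.

**Assumption 3 (Nondegeneracy).** Either $k=1$, or both of the following hold:

(i) No nonzero polynomial of degree less than $k$ that is nonnegative on $\mathcal C$ vanishes on the support of $G$.

(ii) $\gamma_{k-1,x}\ne0$ for every competitor $x$.

Condition (i) is automatic if $k=2$ or if the support has nonempty interior. Condition (ii) excludes profiles at an exact threshold.

**Proposition 1.** *Under Assumptions 1 and 2, $k$ is finite. Moreover, $G$ is a weak limit of normalized, compactly supported laws on $\mathcal C$ that have best arm $x^\star$ and satisfy Assumption 3.*

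## 5 Sample Complexity Lower Bound

A *batch at rate $t$* pulls each arm $a$ an independent $\mathrm{Poisson}(Mt_a)$ number of times. Let $N(z)\in\mathbb N^d$ count its observations at level $z$ by arm and outcome. These vectors are independent, and $N(z)\sim\mathrm{Po}_{t,\lambda(z)}$. Here $\mathrm{Po}_{t,\lambda}$ has independent Poisson coordinates with means $t_a\lambda_{a,y}$. We write $\mathbb E_{t,\lambda}$ for its expectation and set $f_{H,t}=\int\mathrm{Po}_{t,\lambda}\,dH$.

Let $\mathcal H_{a,x}$ be the set of finitely supported normalized laws on $\mathcal C$ with $\int(\phi_a-\phi_x)\,dH\le0$. Put $\mathcal H_x=\mathcal H_{x^\star,x}$. For a joint law $\pi$ of $(\lambda',N)$ with first marginal $H$, define

$$
\mathrm{cost}_t(\pi)=\int\mathrm{KL}\big(\pi(\cdot\mid\lambda')\,\|\,\mathrm{Po}_{t,\lambda'}\big)\,dH(\lambda')
=\mathrm{KL}(\pi\|H\otimes\mathrm{Po}_t).
$$

The information per mediator level against competitor $x$ is

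$$
I_x(t)=\inf\{\mathrm{cost}_t(\pi):\ \lambda'\sim H\text{ for some }H\in\mathcal H_x,\ \ N\sim f_{G,t}\}.
\tag{3}
$$

This program has a convex objective and linear constraints, and it does not involve $M$. Set

$$
I=\min_{x\ne x^\star}I_x,\qquad \bar I(s)=\sup_{w\in\Sigma}I(sw),\qquad \mathcal T(\kappa)=\inf\{s>0:\bar I(s)\ge\kappa\}.
$$

We abbreviate $\Lambda_k=M^{1-1/k}L^{1/k}+L$. The exact constants are established under the condition

$$
\delta\to0,\quad\text{and either Assumption 3 holds or }\liminf L/M>0.
\tag{4}
$$

**Theorem 1 (Instance-dependent lower bound).** *Under Assumptions 1 and 2:*

*(a) If Assumption 3 holds, then $\liminf\mathrm{OPT}_M/\Lambda_k>0$.*

*(b) If (4) holds, then $\mathrm{OPT}_M\ge(1-o(1))\,M\,\mathcal T(L/M)$.*

**The two ends of the curve.** For $w\in\Sigma$, put $\omega_\alpha=w^\alpha/\alpha!$ and $\psi_w(\lambda,\lambda')=\sum_{a,y}w_a\psi(\lambda_{a,y},\lambda'_{a,y})$. Define

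$$
\begin{aligned}
J_x(w)&=\inf\Big\{\sum_{|\alpha|=k}\omega_\alpha\,\psi\big(m_\alpha(G),m_\alpha(H)\big):\ H\in\mathcal H_x,\ m_\alpha(H)=m_\alpha(G)\text{ for }|\alpha|<k\Big\},\\
D_x(w)&=\inf\big\{\mathbb E\,\psi_w(\lambda,\lambda'):\ \lambda\sim G,\ \lambda'\sim H\text{ for some }H\in\mathcal H_x\big\}.
\end{aligned}
$$

An empty infimum is $+\infty$, and the second infimum ranges over couplings. Let $J=\min_xJ_x$ and $D=\min_xD_x$, and set

$$
1/T_k=\sup_{w\in\Sigma}J(w),\qquad 1/T_\infty=\sup_{w\in\Sigma}D(w).
$$

**Proposition 2.** *Under Assumptions 1 and 2, $\bar I$ is strictly increasing, and $\mathcal T$ is positive, finite and continuous. Also $0<T_\infty<\infty$, and $\mathcal T(\kappa)\sim T_\infty\kappa$ as $\kappa\to\infty$. Under Assumption 3, $0<T_k<\infty$, and $\mathcal T(\kappa)\sim(T_k\kappa)^{1/k}$ as $\kappa\to0$.*

**Technical difficulties.** Bound (2) compares the truth with one alternative at a time. A mixture of alternatives can be much harder to reject than any of its members, and (3) accounts for this. The resulting information is nonlinear in the number of pulls, so a random allocation cannot be replaced by its mean. We instead prove a high-probability bound for each allocation in a finite grid.

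## 6 A Pilot-and-Stop Algorithm for Causal Mediation Analysis

The algorithm uses small pilot experiments to choose a test, and then runs that test on fresh data. A fallback procedure receives a small share of the pulls and controls the expected cost when a pilot misleads.

### 6.1 Scores

A function $u:\mathbb N^d\to\mathbb R$ is an *$(a,x,t)$-valid score* if

$$
\int\log\mathbb E_{t,\lambda}\,e^{u(N)}\,dH(\lambda)\le0\qquad\text{for all }H\in\mathcal H_{a,x}.
$$

Let $S$ be the sum of $u(N(z))$ over all levels and over a fixed number of independent batches at rate $t$. Independence gives

$$
\mathbb E_Q\,e^{S}\le1\qquad\text{whenever }Q\in\mathcal P_M\text{ and }\theta_Q(a)\le\theta_Q(x).
\tag{5}
$$

Thus $e^S$ is an e-value in the sense of Grünwald et al. [2024]. Its rejection threshold needs no term depending on $M$.

### 6.2 Designs

A *design* has a target arm $a$ and scores for each $x\ne a$. Running it at *size* $v>0$ means taking $B$ batches and computing the sums $S_x$. There are two forms.

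**Fixed designs.** These consist of a rate $t$ and $(a,x,t)$-valid scores with $|u_x(n)|\le C(1+|n|)$. The *growth functions* are $h_x(\lambda)=\mathbb E_{t,\lambda}u_x$. A run of size $v$ uses $B=\lceil v/M\rceil$.

**Collision designs of order $j$.** These consist of $w\in\Sigma$, $s_0\in(0,1]$, and $(a,x,sw)$-valid scores $u_{x,s}$ for $0<s\le s_0$. We require

$$
|u_{x,s}(n)|\le Cs^{(j-|n|)_+}(1+|n|),\qquad s^{-j}\,\mathbb E_{sw,\lambda}u_{x,s}\to h_x(\lambda)\quad\text{as }s\to0,
\tag{6}
$$

with convergence uniform on compact subsets of $\mathcal C$. A run of size $v$ uses $B=\lceil v/(Ms_0^j)\rceil$ and rate $sw$, where $BMs^j=v$.

**The library.** The growth functions are continuous. Under locally uniform convergence, the tuples $(t,(h_x)_x)$ and $(w,(h_x)_x)$ therefore lie in a separable metrizable space. For each target, form and order, fix countably many designs whose tuples are dense among those of all such designs. For each chosen collision design, also include the versions with $s_0$ replaced by $s_0/2,s_0/4,\dots$. This library depends only on $\mathcal C$ and $(\phi_x)$.

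A *trial* is a library design together with a positive rational $c$, and it is run at size $cL$. Fix an enumeration of the trials and an enumeration of the library's collision designs.

### 6.3 Sampling and Stopping Rules

The *pilot* of a trial uses the same number of batches, with the rate multiplied by $\rho\in(0,1)$. It computes sums $\tilde S_x$ from the extrapolated scores

$$
\tilde u(n)=\sum_{\alpha\le n}\binom n\alpha\rho^{-|\alpha|}(1-1/\rho)^{|n|-|\alpha|}\,u(\alpha).
\tag{7}
$$

This is the device of Good and Toulmin [1956].

For an integer $R\ge2$, set $\rho=R^{-2}$. A trial among the first $R$ is *eligible* if it uses a collision design or if $M\le RL$. Lemma 3 below provides a variance constant $V(R)\ge1$ that does not depend on the instance.

> **Algorithm 1 (Pilot-and-Stop).** Input: $M$ and $\delta\le1/4$.
>
> 1. Let $R\ge2$ be the largest integer with $2KR^3V(R)\le\sqrt L$. If there is none, run only the fallback.
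> 2. *Main procedure.* Sort the eligible trials by their mean number of pulls. Run their pilots in this order until one has $\min_x\tilde S_x\ge L+\log2+2L^{3/4}$. Run that trial, and return its target if $\min_xS_x\ge L+\log2$. If no pilot passes, or the trial fails, this procedure quits.
> 3. *Fallback.* Thread $i\ge1$ runs the $i$th collision design at sizes $2^rL$, for $r=1,2,\dots$. Each run begins with one discarded pull. The thread returns its target if $\min_xS_x\ge L+(i+r+1)\log2$. It receives the fallback pulls whose index is $2^{i-1}$ modulo $2^i$.
> 4. *Schedule.* Give every $R$th pull to the fallback and the others to the main procedure. If the main procedure quits, give all later pulls to the fallback. Every run uses fresh samples. Stop at the first return.

## 7 Theoretical Guarantees

**Theorem 2 ($\delta$-correctness).** *Under Assumption 1, Algorithm 1 is $\delta$-correct on $\mathcal P_M$ for every $M$ and every $\delta\le1/4$.*

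The next two lemmas hold under Assumptions 1 and 2. They show that valid scores capture all the information in the lower bound.

**Lemma 1 (Fixed rates).** *For every $t$ and $c<I(t)$, there is a fixed design with rate $t$, target $x^\star$ and $\min_x\int h_x\,dG>c$.*

**Lemma 2 (Vanishing rates).** *For every $w\in\Sigma$, there is a collision design of order $k$ with allocation $w$, target $x^\star$ and $\min_x\int h_x\,dG>0$. Under Assumption 3, this minimum can be made larger than any given $c<J(w)$.*

**Lemma 3 (Pilots).** *For each $R\ge2$ there is a finite $V(R)\ge1$ with the following property. For all $M$ and $\delta$, all models with $\max_z|\lambda(z)|\le R$, and all eligible trials, $\tilde S_x$ and $S_x$ have the same mean and have variances at most $V(R)L$.*

**Theorem 3 (Optimality in every regime).** *Under Assumptions 1 and 2, Algorithm 1 satisfies:*

*(a) $\mathbb E_{P_M}\tau=O(\Lambda_k)$.*

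*(b) If (4) holds, then $\mathbb E_{P_M}\tau\le(1+o(1))\,M\,\mathcal T(L/M)$.*

Algorithm 1 treats labels symmetrically. Combining the theorems gives our main result.

**Corollary 1 (Exact sample complexity).** *Suppose that Assumptions 1–3 hold. If $\delta\to0$, at any rate, then*

$$
\mathrm{OPT}_M\sim M\,\mathcal T(L/M).
$$

*This is asymptotic to $(T_kM^{k-1}L)^{1/k}$ if $L=o(M)$, and to $T^\star(P_M)L$ if $M=o(L)$. For fixed $\delta\le1/4$, $\mathrm{OPT}_M=\Theta(M^{1-1/k})$. Algorithm 1 attains each of these values, and $T^\star(P_M)\to T_\infty$.*

**Comparison with Track-and-Stop.** The threshold of TaS-NDPO after $n$ pulls exceeds $6KM\log(n+1)$ [Shrivastava et al., 2026, Appendix B]. For $M\ge4$, its statistic is at most $n\log(4M)$, as an alternative with uniform mediators and success probabilities $1/4$ and $3/4$ shows. It therefore cannot stop within $M$ pulls. By Theorem 3(a), $o(M)$ pulls suffice whenever $L=o(M)$.

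## 8 Examples

We now take the NDPO model (1).

**When the number of levels is irrelevant.** Let $\mu_x=\int\lambda_{x,1}\,dG$ be the limiting interventional mean. Put $l_{x_0}=r_{x_0}=\mu_{x_0}$. For $x\ne x_0$, put

$$
l_x=\max\{0,1-\Gamma(1-\mu_x)\},\qquad r_x=\min\{1,\Gamma\mu_x\}.
$$

These bounds on the NDPO do not require observing $Z$.

**Proposition 3.** *We have $\gamma_{1,x}=l_{x^\star}-r_x$. Hence $k=1$ exactly when $l_{x^\star}>r_x$ for every competitor. If $\Gamma=\infty$, then every $\gamma_{1,x}$ is negative. If $G$ is a point mass, then $k\le2$.*

For nondegenerate profiles at fixed confidence, the cost is thus bounded in $M$ exactly when the mediator can be discarded. Otherwise it is at least of order $\sqrt M$. For example, let $\Gamma=\infty$ and let the mediator be uniform noise, independent of treatment and outcome. The cost is then asymptotic to $\sqrt{T_2ML}$ for $1\ll L\ll M$.

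**Every exponent occurs.** Let $K=2$, $x_0=0$ and $\Gamma=\infty$. For $c\in(0,1)$, let $G^c$ be the law of

$$
\lambda_0=(1-c,\ c),\qquad\lambda_1=(\xi-\tfrac14,\ \tfrac14),\qquad\xi\sim\mathrm{Unif}[\tfrac12,\tfrac32].
$$

The two expected NDPOs are $c$ and $\mathbb E[1/(4\xi)]=\frac14\log3\approx0.27465$. Let $a_j$ be the $j$-point Gauss quadrature approximation to this expectation. Let $b_j$ be the Gauss–Radau approximation with a fixed node at $1/4$ and $j$ free nodes.

**Proposition 4.** *We have $a_1<a_2<\dots<\frac14\log3<\dots<b_2<b_1$. The collision order of $G^c$ is $2$ if $c<a_1$ or $c>b_1$. It is $2j+1$ if $a_j<c<a_{j+1}$, and $2j+2$ if $b_{j+1}<c<b_j$. In each case, there are arbitrarily small perturbations of $G^c$ that have the same order and satisfy Assumption 3.*

For those perturbations, the first few cases are as follows.

| Baseline success probability | Order $k$ | Cost at fixed $\delta$ |
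|---|---|---|
| $c<1/4$ or $c>13/40$ | 2 | $\Theta(M^{1/2})$ |
| $1/4<c<3/11$ | 3 | $\Theta(M^{2/3})$ |
| $397/1425<c<13/40$ | 4 | $\Theta(M^{3/4})$ |
| $3/11<c<14/51$ | 5 | $\Theta(M^{4/5})$ |

## 9 Conclusion

We have determined the optimal cost of BAI for natural direct and indirect effects when the number of mediator levels and the confidence grow together. The classical characteristic time describes one end of the resulting curve. At the other end, the cost is set by the number of moments needed to certify the best arm.

The optimality statements are asymptotic in $M$, and they assume that the true cell probabilities are of order $1/M$. For degenerate profiles with $L=o(M)$, we prove the upper bound $O(\Lambda_k)$ without a matching lower bound. Algorithm 1 establishes attainability, but its library is chosen by a separability argument and we make no claim about running time. A practical version, and an extension to several large mediators linked by a sparse graph, remain open.

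## Appendix A: Proofs

Constants $C$ do not depend on $M$, $\delta$ or $s$. We often use the fact that a convex function on a Euclidean space that is finite near a point is continuous there and has a subgradient there. Three further observations recur.

**Strict alternatives.** By Assumption 1, there is $H_x^\circ\in\mathcal H_x$ with $\int\Delta_x\,dH_x^\circ<0$. In the programs for $I_x$ and $D_x$, mix any feasible coupling with a small multiple of the independent coupling based on $H_x^\circ$. This makes the constraint on $\Delta_x$ strict at arbitrarily small extra cost.

**Normalization.** Suppose that $\lambda'(1),\dots,\lambda'(M)$ lie in a fixed finite subset of $\mathcal C$. Suppose also that their empirical law tends to a normalized $H$ with $\int\Delta_x\,dH<0$. Divide block $a$ by $M^{-1}\sum_z|\lambda'_a(z)|$. These divisors tend to one. For large $M$, the result is therefore a model in $\mathcal P_M$ in which $x^\star$ is not optimal.

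**A grid.** For $\varepsilon\in(0,1)$, compactness gives a finite set $W_\varepsilon\subset\Sigma$ such that every $v\in\mathbb R_+^K$ with $|v|\le1-\varepsilon$ satisfies $v\le(1-\varepsilon/2)w$ for some $w\in W_\varepsilon$.

### A.1 Moments and the proof of Proposition 1

Write $m^j(H)=(m_\alpha(H))_{1\le|\alpha|\le j}$, and identify a point with the unit mass at that point.

**Lemma 4.** *Let $j\ge1$. Suppose that no nonzero polynomial of degree at most $j$ that is nonnegative on $\mathcal C$ vanishes on the support of $G$. Then $m^j(G)$ is interior to the convex hull of $m^j(S_0)$ for some finite $S_0\subset\mathcal C$. The function*

$$
\varphi(b)=\inf\Big\{\int\Delta_x\,dH:\ H\text{ finitely supported on }\mathcal C,\ m^j(H)=b\Big\}
$$

*is finite and continuous near $m^j(G)$, and $\varphi(m^j(G))=\gamma_{j,x}$.*

*Proof.* The point $m^j(G)$ lies in the closed convex hull of $m^j(\mathcal C)$. If it were not interior, a supporting hyperplane would give a nonzero nonnegative polynomial with zero $G$-integral. The hypothesis excludes this. An interior point of a convex hull is interior to the hull of finitely many generators.

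The function $\varphi$ is convex. It is finite near $m^j(G)$ because $|\Delta_x|\le|\lambda|$. Evaluating a subgradient inequality at point masses gives a polynomial $p\le\Delta_x$ of degree at most $j$ with $\int p\,dG=\varphi(m^j(G))$. Conversely, integrating any such minorant against a feasible $H$ gives $\gamma_{j,x}\le\varphi(m^j(G))$. ∎

*Proof of Proposition 1.* Let the support of $G$ lie in $\{|\lambda|\le r/2\}$. Choose a continuous cutoff $\chi$ with values in $[0,1]$, compactly supported in $\mathcal C$ and equal to one on the support of $G$. The function $g=\chi\Delta_x-(1-\chi)|\lambda|$ is continuous on $\mathbb R_+^d$, and $g\le\Delta_x$ on $\mathcal C$.

Take a polynomial $q$ with $g-\varepsilon\le q\le g$ on $\{\lambda\ge0:|\lambda|\le2r\}$, and put $p=q-(|\lambda|/r)^j$. For large $j$, we have $p\le-|\lambda|$ when $|\lambda|\ge2r$. Hence $p\le\Delta_x$ on $\mathcal C$. Moreover, $\int p\,dG\ge\int\Delta_x\,dG-\varepsilon-2^{-j}$, which can be made positive. So $k<\infty$.

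For the second claim, convolve $G$ with the uniform law on a small centered ball. This preserves normalization and the best arm, and it gives condition (i) in every degree. Let $k'$ be the order of the new law. If $\gamma_{j,x}=0$ for some $j\le k'$, mixing in a little of $H_x^\circ$ makes it negative. By Lemma 4, the nonzero values among these finitely many quantities keep their signs. Finitely many repetitions give (ii). ∎

**Lemma 5.** *Every $J_x(w)$ is positive. Under Assumption 3, $\sup_wJ(w)<\infty$ and the following holds whenever $J_x(w)<c$. There is a feasible $H$ with objective less than $c$ and $\int\Delta_x\,dH<0$. For large $M$, there are also laws $H_M\to H$ on the same support whose moments of degree less than $k$ equal those of $G_M$.*

*Proof.* If $J_x(w)=0$, there are $H_i\in\mathcal H_x$ with $m^k(H_i)\to m^k(G)$. A certificate $p$ of degree at most $k$ then gives $0\ge\int p\,dH_i\to\int p\,dG>0$, a contradiction.

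For $k=1$, the law $H_x^\circ$ is feasible. Mix it into a near minimizer and take $H_M=H$.

Let $k\ge2$. By minimality of $k$ and (ii), some competitor has $\gamma_{k-1,x}<0$. So does every competitor with $J_x(w)<\infty$. For any such $x$, Lemma 4 gives a feasible law with $\int\Delta_x\,dH<0$. This law does not depend on $w$, so $\sup_wJ(w)<\infty$.

Mix a little of it into a near minimizer. Then mix in a smaller amount of a law that has moments $m^{k-1}(G)$ and positive mass on every point of $S_0$. This gives $H$. Since $m^{k-1}(S_0)$ has full affine span, changes of size $o(1)$ to the weights on $S_0$ produce $H_M$. ∎

**Lemma 6.** *Let $F$ and $H$ be laws on a fixed compact subset of $(0,\infty)^d$ whose moments of degree less than $k$ agree. Fix $w\in\Sigma$, and put $t=sw$ and $\ell=\log(f_{F,t}/f_{H,t})$. Uniformly in $F$ and $H$ as $s\to0$, with $N\sim f_{F,t}$,*

$$
\mathbb E\,\ell(N)=s^k\sum_{|\alpha|=k}\omega_\alpha\psi(m_\alpha(F),m_\alpha(H))+O(s^{k+1}).
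$$

*Moreover, $\mathbb E\,\ell(N)^2=O(s^k)$ and $\|f_{F,t}-f_{H,t}\|_1=O(s^k)$.*

*Proof.* We have $f_{F,t}(n)=(t^n/n!)\int\lambda^ne^{-t\cdot\lambda}dF$ and $\mathbb E\,\ell=\sum_n\psi(f_{F,t}(n),f_{H,t}(n))$.

For $|n|<k$, both probabilities are of order $s^{|n|}$. Taylor expansion shows that their difference is $O(s^k)$. These $n$ contribute $O(s^{2k-|n|})=O(s^{k+1})$ to the last sum and to $\mathbb E\,\ell^2$.

For $|n|=k$, we have $f_{F,t}(n)=s^k\omega_nm_n(F)(1+O(s))$, and likewise for $H$.

For $|n|>k$, compactness gives $|\ell(n)|\le C|n|$. These $n$ contribute $O(s^{k+1})$ to all three quantities. ∎

When $H$ has finite support, define the *posterior coupling*

$$
\pi(\lambda',n)=f_{F,t}(n)\,\frac{H(\lambda')\,\mathrm{Po}_{t,\lambda'}(n)}{f_{H,t}(n)}.
\tag{8}
$$

Its second marginal is $f_{F,t}$, and its log-density with respect to $H\otimes\mathrm{Po}_t$ is $\ell(n)$. By Lemma 6, its first marginal is within $O(s^k)$ of $H$ in total variation.

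### A.2 Proof of Lemma 1

Fix a competitor $x$ and write $f=f_{G,t}$.

**Step 1: finitely many constraints.** For an integer $j$, let $\Phi(n)=((\mathbf 1\{n=\alpha\})_{|\alpha|\le j},\,|n|)$ and $b_0=\mathbb E_f\Phi$. Let $F_j(b)$ be the infimum in (3) when $N\sim f$ is replaced by $\mathbb E\,\Phi(N)=b$. This function is convex and nonnegative.

The constant function and the coordinates of $\Phi$ are linearly independent on $\{|n|\le j+2\}$. Since $f$ has full support, perturbing $f$ on that set realizes every $b$ near $b_0$. Independent coupling with $H_x^\circ$ then shows that $F_j$ is finite near $b_0$.

Let $g$ be a subgradient at $b_0$, and put $u=F_j(b_0)+\langle g,\Phi-b_0\rangle$. This score has linear growth, and $\mathbb E_fu=F_j(b_0)$. Given $H\in\mathcal H_x$, define $\pi$ by $\lambda'\sim H$ and $\pi(n\mid\lambda')\propto\mathrm{Po}_{t,\lambda'}(n)e^{u(n)}$. Then

$$
\mathbb E_\pi u\le F_j(\mathbb E_\pi\Phi)\le\mathrm{cost}_t(\pi)=\mathbb E_\pi u-\int\log\mathbb E_{t,\lambda'}e^{u}\,dH .
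$$

So $u$ is valid. It remains to prove that $\liminf_jF_j(b_0)\ge I_x(t)$.

**Step 2: removing large counts.** Let $\pi$ be feasible for $F_j(b_0)$, with finite cost. Put $A=\{|n|>j\}$, $p_j=f(A)$ and $e_j=\mathbb E_f[|N|\mathbf 1_A]$. The last two quantities tend to zero and have the same values under $\pi$. Let $\pi'$ be the law of $(\lambda',N\mathbf 1_{A^c}(N))$.

Given $\lambda'$, let $q$ be the probability of $A$. Let $\pi_1$ and $\pi_2$ be the conditional laws of $N$ on $A^c$ and $A$. Write $\mathrm{Po}=\mathrm{Po}_{t,\lambda'}$, and let $h_2$ denote binary entropy. For any $\vartheta>0$,

$$
\begin{aligned}
\mathrm{KL}(\pi(\cdot\mid\lambda')\|\mathrm{Po})&=(1-q)\mathrm{KL}(\pi_1\|\mathrm{Po})+q\,\mathrm{KL}(\pi_2\|\mathrm{Po})-h_2(q),\\
\mathrm{KL}(\pi'(\cdot\mid\lambda')\|\mathrm{Po})&\le(1-q)\mathrm{KL}(\pi_1\|\mathrm{Po})+q\,t\cdot\lambda',\\
\mathrm{KL}(\pi_2\|\mathrm{Po})&\ge(1-e^{-\vartheta})\,t\cdot\lambda'-\vartheta\,\mathbb E_{\pi_2}|N|.
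\end{aligned}
$$

These follow from disjointness, convexity and the Donsker–Varadhan inequality for $-\vartheta|n|$, respectively. Averaging and using concavity of $h_2$ gives

$$
(1-e^{-\vartheta})\,\mathrm{cost}_t(\pi')\le\mathrm{cost}_t(\pi)+h_2(p_j)+\vartheta e_j .
\tag{9}
$$

**Step 3: restoring the marginal.** Let $f'$ be the second marginal of $\pi'$, and put $\eta=p_j/(f(0)+p_j)$. Then $f=(1-\eta)f'+\eta f''$ for a probability law $f''$ with $\eta f''\le(\eta+\mathbf 1_A)f$. The coupling $(1-\eta)\pi'+\eta\,H_x^\circ\otimes f''$ is feasible in (3).

On the support of $H_x^\circ$, we have $-\log\mathrm{Po}_{t,\lambda'}(n)\le C(1+|n|^2)$. Hence

$$
I_x(t)\le\mathrm{cost}_t(\pi')+C\,\mathbb E_f[(\eta+\mathbf 1_A)(1+|N|^2)].
$$

The last term tends to zero and does not depend on $\pi$. Apply (9), let $j\to\infty$, and then let $\vartheta\to\infty$. ∎

### A.3 Proof of Lemma 2

We construct scores for each competitor $x$ separately and use the smallest resulting $s_0$.

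**The case $k=1$.** The function $F(b)=\inf_{H\in\mathcal H_x}\sum_{|\alpha|=1}\omega_\alpha\psi(b_\alpha,m_\alpha(H))$ is convex and finite for $b>0$. Let $(\omega_\alpha\beta_\alpha)_\alpha$ be a subgradient at $m^1(G)$, and put $q=J_x(w)-\sum_\alpha\omega_\alpha\beta_\alpha m_\alpha(G)$. The subgradient inequality at $b_\alpha=e^{\beta_\alpha}m_\alpha(H)$ gives

$$
q+\sum_\alpha\omega_\alpha(e^{\beta_\alpha}-1)m_\alpha(H)\le0\qquad(H\in\mathcal H_x).
$$

Thus $u_s(n)=sq+\langle\beta,n\rangle$ is valid. It satisfies (6), with $\int h_x\,dG=J_x(w)>0$.

From now on let $k\ge2$.

**Step 1: a polynomial inequality.** We seek $\mu\ge0$, a polynomial $q$ of degree less than $k$, and real numbers $\beta_\alpha$ such that

$$
p:=q+\sum_{|\alpha|=k}\omega_\alpha(e^{\beta_\alpha}-1)\lambda^\alpha\le\mu\Delta_x\quad\text{on }\mathcal C.
\tag{10}
$$

The growth function will be $h=q+\sum_{|\alpha|=k}\omega_\alpha\beta_\alpha\lambda^\alpha$.

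If $p_0$ is a certificate of degree at most $k$, then $p=\mu p_0$ has this form for small $\mu>0$. It gives $\int h\,dG=\mu\int p_0\,dG+O(\mu^2)>0$. This will prove the first claim.

Now assume Assumption 3. If $\gamma_{k-1,x}>0$, take $\beta=0$ and let $q$ be a large multiple of a certificate. Then $\int h\,dG$ is arbitrarily large. If $\gamma_{k-1,x}<0$, consider

$$
F(b,r)=\inf\Big\{\sum_{|\alpha|=k}\omega_\alpha\psi(b_\alpha,m_\alpha(H)):\ m_\alpha(H)=b_\alpha\ (1\le|\alpha|<k),\ \int\Delta_x\,dH\le r\Big\},
$$

where $H$ ranges over finitely supported laws on $\mathcal C$. This function is convex and nonincreasing in $r$. By Lemma 4, it is finite near $(m^k(G),0)$, and at that point it equals $J_x(w)$.

Take a subgradient $(g,-\mu)$ there, so that $\mu\ge0$. Put $\beta_\alpha=g_\alpha/\omega_\alpha$ for $|\alpha|=k$. Apply the subgradient inequality with $H$ the point mass at $\lambda$ and $r=\Delta_x(\lambda)$. Use $b_\alpha=\lambda^\alpha$ for $|\alpha|<k$ and $b_\alpha=e^{\beta_\alpha}\lambda^\alpha$ for $|\alpha|=k$. The result is (10), with

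$$
q=J_x(w)-\sum_{|\alpha|=k}\omega_\alpha\beta_\alpha m_\alpha(G)+\sum_{1\le|\alpha|<k}g_\alpha(\lambda^\alpha-m_\alpha(G)).
$$

Therefore $\int h\,dG=J_x(w)$.

In all cases, subtract $\varepsilon(1+|\lambda|)^k$ from $p$. This changes $q$, $\beta$ and $\int h\,dG$ by $O(\varepsilon)$. We may thus assume that

$$
p\le\mu\Delta_x-\varepsilon(1+|\lambda|)^k\quad\text{on }\mathcal C.
\tag{11}
$$

Since $\mathcal C$ is a cone and $k\ge2$, the degree-$k$ part $p_k$ of $p$ is nonpositive on $\mathcal C$.

**Step 2: the score.** Write $p=\sum_\alpha c_\alpha\lambda^\alpha$ and $t=sw$, and set

$$
\hat g(n)=1+s^k\sum_\alpha c_\alpha(n)_\alpha/t^\alpha .
$$

Then $\mathbb E_{t,\lambda}\hat g=1+s^kp(\lambda)$. We have $\hat g(n)=1+O(s^{k-|n|})$ for $|n|<k$, and $\hat g(n)=e^{\beta_n}+O(s)$ for $|n|=k$. For larger counts, $|\hat g(n)|\le C|n|^k$. For small $s$, define

$$
u_s(n)=\begin{cases}\log\hat g(n),&|n|\le k,\\-|n|,&|n|>k.\end{cases}
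$$

The bound in (6) follows. For $\lambda$ in a compact set, compare $u_s$ with $\hat g-1$. Counts with $|n|\ne k$ contribute $O(s^{k+1})$ to the difference of their means. Counts with $|n|=k$ contribute $s^k\sum_n\omega_n\lambda^n(\beta_n-e^{\beta_n}+1)+O(s^{k+1})$. Hence $\mathbb E_{t,\lambda}u_s=s^kh(\lambda)+O(s^{k+1})$.

**Step 3: validity on the whole cone.** It suffices to show that, for small $s$,

$$
\log\mathbb E_{t,\lambda}e^{u_s}\le s^k\mu\Delta_x(\lambda)\qquad\text{for all }\lambda\in\mathcal C.
\tag{12}
$$

Let $y=t\cdot\lambda$, so that $s|\lambda|\min_aw_a\le y\le s|\lambda|$. For $y\le1$, we have $\mathbb E e^{u_s}\le1+s^kp(\lambda)+Cy^{k+1}$. Together with (11), this proves (12) for $y\le\eta:=\min\{1,\varepsilon/C\}$.

For $y>\eta$, put $\chi(y)=\mathbb P(|N|\le k)+\mathbb E[e^{-|N|}\mathbf 1\{|N|>k\}]$. Step 2 gives

$$
\mathbb E e^{u_s}\le(1+Cs)\chi(y)+e^{-y}s^kp_k(\lambda)\le(1+Cs)\chi(y).
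$$

The function $\chi$ is continuous, is less than one for $y>0$, and is at most $e^{k-(1-1/e)y}$. So $\chi(y)\le e^{-c'y}$ on $[\eta,\infty)$ for some $c'>0$. For small $s$, the left side of (12) is thus at most $-c'y/2$. The right side is at least $-Cs^{k-1}y$. Since $k\ge2$, (12) follows. ∎

### A.4 Proof of Proposition 2

**Step 1: monotonicity.** For a valid score of linear growth, the Donsker–Varadhan inequality gives

$$
\int\mathbb E_{t,\lambda}u\,dG\le I_x(t).
\tag{13}
$$

Next, take a coupling feasible at rate $t+t'$ and split its counts binomially into parts of rates $t$ and $t'$. These have laws $f_{G,t}$ and $f_{G,t'}$. Under the Poisson reference law, the parts are conditionally independent. Divergence from a product is at least the sum of the marginal divergences, so $I(t+t')\ge I(t)+I(t')$.

By (13) and Lemma 2, $I(sw)>0$ for small $s$, and hence for all $s$. It follows that $\bar I$ is strictly increasing and unbounded.

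Given a coupling feasible for $D_x(w)$, draw $N\sim\mathrm{Po}_{sw,\lambda}$ conditionally on $(\lambda,\lambda')$. Convexity gives $I_x(sw)\le sD_x(w)$. Independent coupling shows that $\sup_wD(w)<\infty$. Therefore $0<T_\infty<\infty$ and $\bar I(s)\le s/T_\infty$. The generalized inverse $\mathcal T$ is consequently positive, finite and continuous.

**Step 2: small rates.** Assume Assumption 3. By (13) and Lemma 2, $\liminf_{s\to0}s^{-k}I(sw)\ge J(w)$.

Conversely, let $J_x(w)<c$ and take $H$ from Lemma 5. The coupling (8), with $F=G$, has cost at most $\mathbb E\,\ell\le s^k(c+o(1))$. Rescaling the blocks of $\lambda'$ by factors $1+O(s^k)$ normalizes its first marginal. For small $s$, that marginal then belongs to $\mathcal H_x$. The rescaling changes the cost by $O(s^k)\,\mathbb E[|N|+t\cdot\lambda']=O(s^{k+1})$. Thus $s^{-k}I(sw)\to J(w)$. Lemma 5 gives $0<T_k<\infty$.

**Step 3: large rates.** We show that $\liminf_{s\to\infty}I_x(sw)/s\ge D_x(w)$. Perturb the right sides of the constraints $\mathbb E|\lambda'_a|=1$ and $\mathbb E\Delta_x(\lambda')\le0$ in $D_x$. The optimal value is convex in these right sides. Rescalings of $H_x^\circ$ show that it is finite nearby. A subgradient gives a function

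$$
q(\lambda')=\mu\Delta_x(\lambda')+\sum_a\nu_a(|\lambda_a'|-1),\qquad\mu\ge0,
$$

such that $\mathbb E[\psi_w(\lambda,\lambda')+q(\lambda')]\ge D_x(w)$ for every finitely valued $\lambda'\in\mathcal C$ coupled with $\lambda\sim G$. Sending a constant $\lambda'$ to infinity along a ray yields $q(\lambda')\ge-w\cdot\lambda'-\sum_a\nu_a$.

For $\varepsilon\in(0,1)$ and $v\in\mathbb R_+^d$, define

$$
\zeta(v)=\inf_{\lambda'\in\mathcal C}\{\psi_w(v,\lambda')+(1-\varepsilon)q(\lambda')\}.
$$

The identity $\psi(a,b)-(1-\varepsilon)b=\psi(a,\varepsilon b)+a\log\varepsilon$ gives $\zeta(v)\ge(w\cdot v)\log\varepsilon-C$. Moreover, $\zeta$ is the sum of $\sum_{a,y}w_av_{a,y}\log v_{a,y}$ and a finite concave function. It is therefore continuous on the open orthant. Minimizing over increasing finite sets with dense union, and using monotone convergence, gives $\int\zeta\,dG\ge(1-\varepsilon)D_x(w)$.

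Let $\pi$ be feasible in (3) at $t=sw$, and put $\hat\lambda_{a,y}=N_{a,y}/(sw_a)$. Then $-\log\mathrm{Po}_{t,\lambda'}(N)\ge s\psi_w(\hat\lambda,\lambda')$. The entropy of $N$ is $O(\log s)$, because its coordinates have means $O(s)$. Since $\mathbb E\,q(\lambda')\le0$,

$$
\mathrm{cost}_t(\pi)\ge s\,\mathbb E\,\psi_w(\hat\lambda,\lambda')-O(\log s)\ge s\,\mathbb E\,\zeta(\hat\lambda)-O(\log s).
$$

The right side does not depend on $\pi$. The law of $\hat\lambda$ tends to $G$ and has the same mean as $G$. Fatou's lemma gives $\liminf\mathbb E\,\zeta(\hat\lambda)\ge\int\zeta\,dG$. Letting $\varepsilon\to0$ and using Step 1 proves that $I(sw)/s\to D(w)$.

**Step 4: optimizing the allocation.** By monotonicity, $\bar I((1-\varepsilon)s)\le\max_{w\in W_\varepsilon}I(sw)$. The pointwise limits above therefore give $\bar I(s)\sim s^k/T_k$ at zero and $\bar I(s)\sim s/T_\infty$ at infinity. Inverting these relations completes the proof. ∎

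### A.5 Proof of Theorem 1

We use the following consequence of Han and Niles-Weed [2024, Theorem 1.2(3)]. Let $F_1,\dots,F_M$ be laws with $\chi^2(F_i\|F_j)\le D_0$ for all $i,j$. Let $\mathbb F$ be the law of a uniformly permuted vector of independent draws from them. Then

$$
\chi^2\Big(\mathbb F\,\Big\|\,\big(M^{-1}\textstyle\sum_iF_i\big)^{\otimes M}\Big)\le(1+D_0)^{1+D_0}-1.
\tag{14}
$$

For $F_z=\mathrm{Po}_{t,\lambda(z)}$ with bounded $t$, Assumption 2 gives $D_0\le e^{C|t|}-1$. The right side of (14) is then $O(|t|)$.

Fix any sequence of $\delta$-correct algorithms. Draw independent budgets $n_a\sim\mathrm{Poisson}(Mt_a)$. Let $\mathcal E(t)$ be the event that the algorithm returns $x^\star$ after at most $n_a$ pulls of each arm $a$.

**Lemma 7 (Change of measure).** *Let $t=t_M$ be bounded. Let $H$ be finitely supported on $\mathcal C$ and normalized, with $\int\Delta_x\,dH<0$, and let $H_M\to H$ on the same support. Let $\pi_M$ have second marginal $f_{G_M,t}$ and a first marginal that tends to $H$ on that support. Let $U_M$ be a sum of $M$ independent copies of $\log\frac{d\pi_M}{d(H_M\otimes\mathrm{Po}_t)}$ under $\pi_M$. Then, for any numbers $r_M$,*

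$$
\bar{\mathbb P}(\mathcal E(t))\le\eta_M+C\sqrt{|t|\,\eta_M},\qquad\text{where }\eta_M=\delta e^{r_M}+\mathbb P(U_M>r_M)+o(1).
$$

*Proof.* Given an array of counts $\mathbf n$, list each arm's observations in uniformly random order and feed them to the algorithm on request. Let $e(\mathbf n)$ be the probability that it returns $x^\star$ without needing more observations than the lists contain.

Suppose that the counts are Poisson with intensities $\lambda'(z)$, not necessarily normalized. The lists are then initial segments, of independent Poisson lengths, of i.i.d. sequences from the normalized model. If that model lies in $\mathcal P_M$ and $x^\star$ is not optimal in it, then $\mathbb E\,e(\mathbf N)\le\delta$. Call such families of intensities good.

Under $\pi_M^{\otimes M}$, the intensities are good with probability $1-o(1)$, by Chebyshev's inequality and the normalization observation. On the event that they are good and $U_M\le r_M$, change measure to $(H_M\otimes\mathrm{Po}_t)^{\otimes M}$. This shows that $e$ has mean at most $\eta_M$ under $f_{G_M,t}^{\otimes M}$.

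Finally, $\bar{\mathbb P}(\mathcal E(t))$ is the mean of $e$ under the permutation mixture. Apply (14) and the Cauchy–Schwarz inequality. ∎

By passing to subsequences, we may assume that $L/M\to\kappa\in[0,\infty]$ and that $L$ is bounded or tends to infinity. In the first three cases below, $L\to\infty$.

The first two cases use the following implication. Suppose that $Ms\to\infty$ and $\bar{\mathbb P}(\mathcal E(sw))\to0$ for every $w\in\Sigma$. On $\{\tau\le(1-\varepsilon)Ms\}$, the vector of pull counts is at most $(1-\varepsilon/2)Msw$ for some $w\in W_\varepsilon$. The Poisson budgets exceed these bounds with probability tending to one. A wrong answer has probability at most $\delta\to0$. Therefore

$$
\bar{\mathbb P}(\tau\le(1-\varepsilon)Ms)\to0\qquad\text{for every }\varepsilon\in(0,1).
\tag{15}
$$

**Case 1: $0<\kappa<\infty$.** Fix $s<\mathcal T(\kappa)$ and $w\in\Sigma$, and put $t=sw$. Since $I(t)<\kappa$, some competitor has a feasible $\pi$ with cost below $\kappa$ and $\int\Delta_x\,dH<0$. Take $H_M=H$ and $\pi_M(\lambda',n)=f_{G_M,t}(n)\pi(\lambda'\mid n)$. The log-density is

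$$
\log\pi(\lambda'\mid n)+\log\frac{f_{G_M,t}(n)}{\mathrm{Po}_{t,\lambda'}(n)}.
$$

The first term has a bounded conditional second moment, because $H$ has finite support. The second term is $O(1+|n|)$. Dominated convergence and Chebyshev's inequality give $U_M/M\to\mathrm{cost}_t(\pi)$ in probability.

Apply Lemma 7 with $r_M/M$ a constant strictly between this cost and $\kappa$. It gives $\bar{\mathbb P}(\mathcal E(t))\to0$, so (15) holds. Let $s\uparrow\mathcal T(\kappa)$ and use continuity of $\mathcal T$.

**Case 2: $\kappa=0$.** Fix $0<c<T_k$ and put $s=(cL/M)^{1/k}$. For each $w$, some competitor has $J_x(w)<1/c$. Take $H$ and $H_M$ from Lemma 5, and let $\pi_M$ be the coupling (8) for $G_M$ and $H_M$.

By Lemma 6, $U_M$ has variance $O(L)$, and $\mathbb E\,U_M/L$ converges to a number less than one. Apply Lemma 7 with $r_M/L$ strictly between that number and one. This gives (15). Let $c\uparrow T_k$ and use Proposition 2.

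**Case 3: $\kappa=\infty$.** By (2) and Proposition 2, it suffices to prove

$$
\liminf T^\star(P_M)\ge T_\infty.
\tag{16}
$$

Fix $w$ and $x$, and take a nearly optimal coupling $(\lambda,\lambda')$ for $D_x(w)$ with $\mathbb E\Delta_x(\lambda')<0$. Couple it with $\lambda^M\sim G_M$ so that $\mathbb E\|\lambda^M-\lambda\|\to0$. Independently for each level $z$, draw $\lambda'(z)$ from the conditional law of $\lambda'$ given $\lambda^M=\lambda(z)$.

By Chebyshev's inequality, the empirical law of these vectors tends in probability to the law of $\lambda'$. Likewise, $M^{-1}\sum_z\psi_w(\lambda(z),\lambda'(z))$ tends to $\mathbb E\,\psi_w(\lambda,\lambda')$. Normalizing a suitable realization gives an alternative $Q\in\mathcal P_M$ with

$$
\sum_aw_a\mathrm{KL}((P_M)_a\|Q_a)=\mathbb E\,\psi_w(\lambda,\lambda')+o(1).
$$

Doing this for each $w\in W_\varepsilon$ yields $(1-\varepsilon)/T^\star(P_M)\le1/T_\infty+o(1)$. This proves (16), which does not involve $\delta$.

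The three cases prove (b). With Proposition 2, they also prove (a) when $L\to\infty$.

**Case 4: bounded $L$.** For $k=1$, (a) follows from (2) and (16). For $k\ge2$, take $w$ uniform and $s=(c/M)^{1/k}$. Use Lemma 5 for a competitor with finite $J_x(w)$, and form $\pi_M$ as in Case 2.

Lemma 6 gives $\mathbb E\,U_M^2\le C(c+c^2)$. Choose $c>0$ so that $\mathbb P(U_M>\log2)\le1/16$. Since $s\to0$, Lemma 7 gives $\bar{\mathbb P}(\mathcal E(sw))\le9/16+o(1)$. Since $Ms\to\infty$ and a wrong answer has probability at most $1/4$,

$$
\bar{\mathbb P}\big(\tau\le Ms/(2K)\big)\le13/16+o(1).
$$

Hence $\bar{\mathbb E}\tau=\Omega(M^{1-1/k})$. ∎

### A.6 Remaining proofs for Section 7

*Proof of Theorem 2.* If the target of a run is not optimal, (5) applies to $S_x$ for a better arm $x$. The main procedure runs at most one trial, on fresh data. By Markov's inequality, it errs with probability at most $\delta/2$. The fallback errs with probability at most $\sum_{i,r\ge1}\delta2^{-i-r-1}=\delta/2$. ∎

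*Proof of Lemma 3.* Summing (7) against $\mathrm{Po}_{\rho t,\lambda}$ gives $u(\alpha)$ the coefficient

$$
e^{-\rho\,t\cdot\lambda}\,\frac{t^\alpha\lambda^\alpha}{\alpha!}\,e^{(\rho-1)\,t\cdot\lambda}=\mathrm{Po}_{t,\lambda}(\alpha).
$$

The sums converge absolutely, so the means agree. Also $|\tilde u(n)|\le(2/\rho)^{|n|}\max_{\alpha\le n}|u(\alpha)|$. For a collision design of order $j$ and $|\lambda|\le R$, (6) gives

$$
\mathbb E_{\rho sw,\lambda}\tilde u^2\le C\sum_{i\ge0}\frac{(sR)^i}{i!}(2/\rho)^{2i}s^{2(j-i)_+}(1+i)^2\le C's^j.
$$

The same bound with $\rho=1$ applies to $u$. The variances are thus at most $C'BMs^j=C'v$. For a fixed design they are at most $C'BM\le C'(v+M)$. Now use $v=cL$, and $M\le RL$ for an eligible fixed design. Take the maximum over the first $R$ trials. ∎

*Proof of Theorem 3.*

**Step 1: the fallback.** Let $\sigma_F$ be the number of pulls the fallback would use if run alone. By Lemma 2 and density, the library contains an order-$k$ design with target $x^\star$ and $\min_x\int h_x\,dG>2g$ for some $g>0$. Take a version with sufficiently small $s_0$. For large $M$ and every size $v$, it satisfies

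$$
\mathbb ES_x\ge gv,\qquad\mathrm{Var}(S_x)\le Cv.
$$

Its mean number of pulls is $BMs=(BM)^{1-1/k}v^{1/k}\le C(M^{1-1/k}v^{1/k}+v)$.

Consider its thread $i$. For $r$ at least a constant $r_0$, the threshold is at most $g2^rL/2$, and Chebyshev's inequality bounds the failure probability by $1/4$. Run $r$ has mean cost at most $C2^r\Lambda_k$, and the runs are independent. The thread receives a $2^{-i}$ share of the fallback pulls. Hence $\mathbb E\sigma_F=O(\Lambda_k)$.

If $L$ is bounded, so is $R$. Then (a) follows from $\tau\le R\sigma_F$, or from $\tau=\sigma_F$ if only the fallback runs. Passing to subsequences, assume from now on that $L\to\infty$. Then $R\to\infty$.

**Step 2: comparison with a fixed trial.** Suppose that one fixed trial is eligible for large $M$ and has $\min_x\mathbb ES_x\ge(1+\eta)L$ for some $\eta>0$. Let $n_*$ be its mean number of pulls. We claim that

$$
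\mathbb E\tau\le(1+o(1))n_*+o(\Lambda_k).
\tag{17}
$$

Generate all eligible pilots and trials in advance. Let $\mathcal G$ be the event that all their statistics are within $L^{3/4}$ of their means. For large $M$, Lemma 3 applies and gives

$$
\mathbb P(\mathcal G^c)\le2KR\,V(R)/\sqrt L\le R^{-2}.
$$

On $\mathcal G$, the pilot of the fixed trial passes. Any trial whose pilot passes has $\min_xS_x\ge L+\log2$. So the main procedure returns, using only pilots and a trial from among those with mean trial cost at most $n_*$.

Let $\sigma$ be its number of pulls. The selection depends only on the pilots, so $\mathbb E[\sigma\mathbf 1_{\mathcal G}]\le(1+R\rho)n_*$. The fallback is independent of $\mathcal G$. The schedule therefore gives

$$
\mathbb E\tau\le\frac R{R-1}\Big(1+\frac1R\Big)n_*+R\,\mathbb P(\mathcal G^c)\,\mathbb E\sigma_F.
$$

This proves (17). The design from Step 1, with a rational $c>2/g$, now proves (a).

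**Step 3: choosing the trial.** Under (4), Proposition 2 gives $\Lambda_k=O(M\mathcal T(L/M))$. Assume that $L/M\to\kappa\in[0,\infty]$.

If $\kappa=0$, take a rational $c>T_k$. Lemma 2 and density give a library design of order $k$ with $\min_x\int h_x\,dG>1/c$. At size $cL$, it eventually has $B=1$ and $s=(cL/M)^{1/k}\to0$. Thus $\mathbb ES_x=cL(\int h_x\,dG+o(1))$, and (17) applies with $n_*=(cM^{k-1}L)^{1/k}$.

If $0<\kappa<\infty$, fix $\varepsilon>0$. Strict monotonicity of $\bar I$, Lemma 1 and density give a fixed library design with $|t|<\mathcal T(\kappa)+\varepsilon$ and $\min_x\int h_x\,dG>\kappa$. Take a rational $c<1/\kappa$. For large $M$, the trial is eligible and $B=1$. Then $\mathbb ES_x=M\int h_x\,dG_M$, and (17) applies with $n_*=M|t|$.

If $\kappa=\infty$, fix $\varepsilon>0$. Proposition 2, Lemma 1 and density give a fixed library design with

$$
g':=\min_x\int h_x\,dG>\frac{|t|}{T_\infty+\varepsilon}.
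$$

Take a rational $c$ with $1/g'<c<(T_\infty+\varepsilon)/|t|$. Then $\mathbb ES_x\ge cL(g'-o(1))$, and (17) applies with $n_*\le(cL+M)|t|$.

Letting $c\downarrow T_k$ in the first case and $\varepsilon\downarrow0$ in the others proves (b). ∎

*Proof of Corollary 1.* Apply Theorems 2 and 3(b) with $L=M^2$, and compare with (2). This gives $\limsup T^\star(P_M)\le T_\infty$. Together with (16), it proves $T^\star(P_M)\to T_\infty$. The remaining claims follow from Theorems 1–3 and Proposition 2. ∎

### A.7 Proofs for Section 8

*Proof of Proposition 3.* We have $\phi_{x_0}=\lambda_{x_0,1}$. For $x\ne x_0$,

$$
\max\{0,|\lambda_{x_0}|-\Gamma\lambda_{x,0}\}\le\phi_x\le\min\{|\lambda_{x_0}|,\Gamma\lambda_{x,1}\}\quad\text{on }\mathcal C_\Gamma .
$$

Choosing the best linear bound on each side gives $\gamma_{1,x}\ge l_{x^\star}-r_x$.

For the converse, consider a model with two levels. The first has probability $1-\eta$ under the baseline and $b=1/\Gamma+\eta$ under every other arm. For small $\eta>0$, the overlap constraint holds. Give the baseline success probability $\mu_{x_0}$ at both levels. For each other arm $a$, the success probability at the first level can be any

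$$
q_a\in\big(\max\{0,1-(1-\mu_a)/b\},\ \min\{1,\mu_a/b\}\big),
$$

with the second level adjusted to preserve $\mu_a$. The NDPO of $a$ is within $\eta$ of $q_a$. The profile $H$ of this model has the same first moments as $G$, so $\gamma_{1,x}\le\int\Delta_x\,dH$. Let the $q_a$ approach the appropriate endpoints and let $\eta\to0$.

If $\Gamma=\infty$, the formula is negative, because $0<\mu_{x_0}<1$ and at least one of $x,x^\star$ is not the baseline. If $G$ is a point mass at $\lambda^0$, then $\frac12\Delta_x(\lambda^0)-C\|\lambda-\lambda^0\|_2^2$ is a certificate for large $C$. This follows from continuity and linear growth of $\Delta_x$. ∎

*Proof of Proposition 4.*

**Step 1: reduction to one variable.** For general $\lambda>0$, put $\xi=\lambda_{1,0}+1/4$ and

$$
e=(\lambda_{0,0}-1+c,\ \lambda_{0,1}-c,\ \lambda_{1,1}-1/4).
$$

Then $|\phi_1-\phi_0-(1/(4\xi)-c)|\le4\|e\|_1\le\varepsilon+C_\varepsilon\|e\|_2^2$. A polynomial minorant on the half-line $e=0$ therefore extends to the orthant after subtracting $\varepsilon+C_\varepsilon\|e\|_2^2$. Conversely, a minorant on the orthant restricts to that half-line.

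Hence, for $j\ge2$, we have $\gamma_{j,0}=A_j-c$ if arm 1 is best and $\gamma_{j,1}=c-B_j$ if arm 0 is best. Here $A_j$ is the supremum of $\mathbb E\,q(\xi)$ over polynomials of degree at most $j$ lying below $1/(4\xi)$ on $(1/4,\infty)$. The number $B_j$ is the corresponding infimum over polynomials lying above it.

**Step 2: quadrature.** We use the classical Markov–Krein argument [Karlin and Studden, 1966]. Both rules have positive weights and free nodes $\xi_1,\dots,\xi_j$ in $(1/2,3/2)$. The Gauss rule is exact through degree $2j-1$, and the Radau rule is exact through degree $2j$. For either rule, let $\Pi(\xi)=\prod_i(1-\xi/\xi_i)^2$.

For the Gauss rule, $(1-\Pi)/(4\xi)$ is a minorant of degree $2j-1$ that is exact at the nodes. Thus $A_{2j-1}\ge a_j$. Any minorant of degree at most $2j$ has a nonpositive coefficient of $\xi^{2j}$. The rule underestimates $\mathbb E\,\xi^{2j}$, because $\mathbb E\,\Pi>0$. The mean of the minorant is therefore at most its quadrature value, which is at most $a_j$. So $A_{2j-1}=A_{2j}=a_j$.

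For the Radau rule, $(1+(4\xi-1)\Pi)/(4\xi)$ is a majorant of degree $2j$ that is exact at all nodes. Any majorant of degree at most $2j+1$ has a nonnegative coefficient of $\xi^{2j+1}$. The rule underestimates that moment, because $\mathbb E[(4\xi-1)\Pi]>0$. The same argument gives $B_{2j}=B_{2j+1}=b_j$.

Apply the rule with $j+1$ free nodes to the extremal polynomial for $j$ free nodes. At least one node is new, so $a_j<a_{j+1}$ and $b_j>b_{j+1}$. Together with Proposition 3, this gives the stated orders, with $\gamma_{k-1,x}<0$ in each case.

**Step 3: nondegenerate perturbations.** Mix into $G^c$ a small weight $\varepsilon$ of a normalized law $G'$ whose compact support in $\mathcal C_\infty$ has nonempty interior. A degree-$k$ certificate remains a certificate. The new value of $\gamma_{k-1,x}$ is at most $(1-\varepsilon)\gamma_{k-1,x}+\varepsilon\int\Delta_x\,dG'<0$. The order is unchanged, and both parts of Assumption 3 hold. ∎
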